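\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{{\mathsf E}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\eit}{{\mathrm e}^{{\mathrm i}\theta}}
\newcommand{\stoch}{\stackrel{\mathsf P}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\qmean}{\stackrel{{\mathsf L}_2}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}

\title{A short proof of asymptotic normality for the stability
estimator in a spatial unilateral autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the field
$X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\varepsilon_{k,\ell}$,
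Baran, Pap and Sikolya showed that the least squares estimator of
$\varrho=|\alpha|+|\beta|$ is asymptotically normal, with rate $n$ if
$\varrho<1$ and rate $n^{5/4}$ if $\varrho=1$. We give a short proof of
their whole theorem under the same assumptions. Along each line
$k+\ell=\text{const}$ the spectral density of the field is a finite
geometric sum. One bound on this sum verifies both hypotheses of the
martingale central limit theorem, in the stable and the unstable case and
for all signs of the coefficients.
\end{abstract}

\section{Introduction}

Let $\varepsilon_{k,\ell}$, $k,\ell\in\mathbb Z$, $k+\ell\geq1$, be
independent innovations with mean $0$ and variance $1$. We study the
random field that vanishes on the line $k+\ell=0$ and satisfies
\begin{equation}\label{model}
 X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\varepsilon_{k,\ell},
 \qquad k+\ell\geq1 .
\end{equation}
Its \emph{stability parameter} is $\varrho:=|\alpha|+|\beta|$. One speaks
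of the stable case when $\varrho<1$ and of the unstable case when
$\varrho=1$ \citep{whittle,br}.

Suppose the field is observed on the triangle
\[
 T_n:=\{(k,\ell)\in\mathbb Z^2: k+\ell\geq1,\ k\leq n,\ \ell\leq n\},
\]
and write $\x_{k,\ell}:=(X_{k-1,\ell},X_{k,\ell-1})^\top$. By the normal
equations, the least squares estimator (LSE) of $(\alpha,\beta)$ satisfies
\[
 \begin{bmatrix}\widehat\alpha_n-\alpha\\ \widehat\beta_n-\beta\end{bmatrix}
 =A_n^{-1}d_n,\qquad
 A_n:=\sum_{(k,\ell)\in T_n}\x_{k,\ell}\x_{k,\ell}^\top,\qquad
 d_n:=\sum_{(k,\ell)\in T_n}\varepsilon_{k,\ell}\x_{k,\ell}.
\]
It may be defined arbitrarily on the event $\{\det A_n=0\}$, whose
probability will be shown to tend to zero. If $\alpha\beta\neq0$ and the
signs of the coefficients are known, then $(\alpha,\varrho)$ is an
invertible linear function of $(\alpha,\beta)$, so the LSE of $\varrho$ is
\[
 \widehat\varrho_n:=\Sign(\alpha)\widehat\alpha_n+\Sign(\beta)\widehat\beta_n .
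\]

The growth of the variances in \eqref{model} was found by \citet{paul},
and the limit law of $(\widehat\alpha_n,\widehat\beta_n)$ by \citet{bpz}.
\citet{bps} added the limit law of $\widehat\varrho_n$. It is normal even
for $\varrho=1$, whereas a unit root in a time series leads to the
Dickey--Fuller distribution \citep[Chapter 17]{hamilton}. Their
Theorem 1.1 is the following. Throughout, $s:=\Sign(\alpha\beta)$.

\begin{Thm}\label{main}
Assume that $M_4:=\sup_{k,\ell}\E\varepsilon_{k,\ell}^4<\infty$ and
$\alpha\beta\neq0$, and let $n\to\infty$.

If $\varrho<1$, then
\begin{gather}
 n(\widehat\varrho_n-\varrho)\distr
 \mathcal N\Big(0,\frac1{\sigma^2(1+s\kappa)}\Big),\label{rhost}\\
 n\begin{bmatrix}\widehat\alpha_n-\alpha\\ \widehat\beta_n-\beta\end{bmatrix}
 \distr\mathcal N\left(0,\frac1{2\sigma^2(1-\kappa^2)}
 \begin{bmatrix}1&-\kappa\\-\kappa&1\end{bmatrix}\right),\label{abst}
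\end{gather}
where
\[
 \sigma^2:=\Big(\big(1-(\alpha+\beta)^2\big)\big(1-(\alpha-\beta)^2\big)\Big)^{-1/2},
 \qquad
 \kappa:=\frac{(1-\alpha^2-\beta^2)\sigma^2-1}{2\alpha\beta\sigma^2}.
\]

If $\varrho=1$, then
\begin{gather}
 n^{5/4}(\widehat\varrho_n-1)\distr\mathcal N(0,\psi),\label{rhoun}\\
 n\begin{bmatrix}\widehat\alpha_n-\alpha\\ \widehat\beta_n-\beta\end{bmatrix}
 \distr\mathcal N\left(0,\varphi
 \begin{bmatrix}1&-s\\-s&1\end{bmatrix}\right),\label{abun}
\end{gather}
where, with $\lambda:=|\alpha\beta|=|\alpha|(1-|\alpha|)$,
\[
 \varphi:=\frac\lambda2,\qquad \psi:=\frac{15\sqrt{\pi\lambda}}{2^{9/2}}.
\]
\end{Thm}

In \citet{bps} the left side of \eqref{rhost} is centred at $1$. This is
a misprint, since \eqref{abst} gives $\widehat\varrho_n\stoch\varrho<1$.

The only earlier proof known to us is the original one. It works with the
covariances of arbitrary pairs of sites, which are controlled by local
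limit estimates for sums of binomial variables \citep{bpz,bp}. Its
martingale adds a whole layer $T_m\setminus T_{m-1}$ at each step. Sites in
one layer influence each other, so the conditional variances need a long
analysis of their own. Several of the required limits, the Lindeberg
condition and the stable case are quoted from earlier work.

We cut $T_n$ along the diagonals $k+\ell=\text{const}$ instead. On one
diagonal the covariances are given by a geometric sum, and between
diagonals the Cauchy--Schwarz inequality suffices. We also reveal the
innovations one at a time, so that the conditional covariances of the
increments of $d_n$ add up to exactly $A_n$. No earlier result on model
\eqref{model} is used.

The individual tools are classical. Spectral analysis of stationary lattice
autoregressions goes back to \citet{whittle}. Revealing one variable at a
time and bounding matrix norms is the usual route to central limit theorems
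for quadratic forms; see \citet{dejong} and, for spatial models,
\citet{kp}. A related scheme for stochastic heat equations, in which a
Poincar\'e inequality controls the observed information, appears in
\citet{gr}. The normalisation below for $\varrho=1$, and the reduction to
two propositions, are those of \citet{bps}.

Let $I$ be the $2\times2$ identity matrix, let
$B:=\left[\begin{smallmatrix}1&-s\\0&\Sign(\beta)\end{smallmatrix}\right]$,
and define
\begin{alignat*}{3}
 C_n&:=n^{-1}I,&\qquad
 \widetilde A&:=2\sigma^2\begin{bmatrix}1&\kappa\\ \kappa&1\end{bmatrix}
 &\qquad&\text{if }\varrho<1,\\
 C_n&:=\begin{bmatrix}n^{-1}&0\\0&n^{-5/4}\end{bmatrix}B,&\qquad
 \widetilde A&:=\begin{bmatrix}1/\varphi&0\\0&1/\psi\end{bmatrix}
 &\qquad&\text{if }\varrho=1.
\end{alignat*}
Put $\widetilde A_n:=C_nA_nC_n^\top$ and $\widetilde d_n:=C_nd_n$. From now
on $\varrho\leq1$ and the assumptions of Theorem \ref{main} are in force.

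\begin{Pro}\label{An}
The matrix $\widetilde A$ is positive definite, and
$\widetilde A_n\qmean\widetilde A$ as $n\to\infty$.
\end{Pro}

\begin{Pro}\label{Dn}
We have $\widetilde d_n\distr\mathcal N(0,\widetilde A)$ as $n\to\infty$.
\end{Pro}

These propositions imply Theorem \ref{main}. Indeed, they show that
$\mathsf P(\det A_n=0)\to0$ and, by Slutsky's lemma, that
\begin{equation}\label{joint}
 (C_n^\top)^{-1}
 \begin{bmatrix}\widehat\alpha_n-\alpha\\ \widehat\beta_n-\beta\end{bmatrix}
 =\widetilde A_n^{-1}\widetilde d_n\distr\mathcal N\big(0,\widetilde A^{-1}\big).
\end{equation}
For $\varrho<1$ this is \eqref{abst}. Multiplying by the row vector
$(\Sign(\alpha),\Sign(\beta))$ gives \eqref{rhost}, because
$(1-s\kappa)/(1-\kappa^2)=1/(1+s\kappa)$. For $\varrho=1$ we have
$(B^\top)^{-1}=\left[\begin{smallmatrix}1&0\\
\Sign(\alpha)&\Sign(\beta)\end{smallmatrix}\right]$, so \eqref{joint} reads
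\[
 \begin{bmatrix}n(\widehat\alpha_n-\alpha)\\ n^{5/4}(\widehat\varrho_n-1)\end{bmatrix}
 \distr\mathcal N\left(0,\begin{bmatrix}\varphi&0\\0&\psi\end{bmatrix}\right).
\]
This contains \eqref{rhoun}. It also gives \eqref{abun}, since
$n(\widehat\beta_n-\beta)+sn(\widehat\alpha_n-\alpha)
=\Sign(\beta)\,n(\widehat\varrho_n-1)\stoch0$.

\section{Covariance structure along the diagonals}

The triangle $T_n$ is the disjoint union of the diagonals
\[
 D_{n,t}:=\{(k,\ell)\in T_n:k+\ell=t+1\},\qquad 0\leq t<2n,
\]
and $D_{n,t}$ has $2n-t$ points. By induction, $X_{k,\ell}$ is a finite
linear combination of innovations $\varepsilon_{i,j}$ with $i\leq k$ and
$j\leq\ell$. Hence, for $(k,\ell)\in T_n$, the vector $\x_{k,\ell}$
involves only innovations on earlier diagonals of $T_n$.

Write $\langle f\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,\mathrm d\theta$,
and set
\[
 q(\theta):=|\alpha\eit+\beta|^2=\alpha^2+\beta^2+2\alpha\beta\cos\theta,
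 \qquad g_t:=\sum_{j=0}^{t-1}q^j,\qquad g_0:=0.
\]
Note that $0\leq q\leq\varrho^2\leq1$. If $\varrho=1$, then
$1-q=2\lambda(1-s\cos\theta)=\lambda|\eit-s|^2$, and summing the geometric
series gives
\begin{equation}\label{geom}
 |\eit-s|^2g_t=\frac{1-q^t}{\lambda}.
\end{equation}
The first lemma says that $g_t$ is the spectral density of the field on the
line $k+\ell=t$.

\begin{Lem}\label{spec}
Let $(w_k)_{k\in\mathbb Z}$ be a finitely supported real sequence, with
transform $\widehat w(\theta):=\sum_kw_k{\mathrm e}^{-{\mathrm i}k\theta}$.
For every integer $t\geq0$ and every real row vector $(u,v)$,
\[
 \E\Big(\sum_kw_k\,(u,v)\,\x_{k,t+1-k}\Big)^2
 =\big\langle|\widehat w|^2\,|u\eit+v|^2g_t\big\rangle .
\]
\end{Lem}

\begin{proof}
The sum on the left equals $\sum_k(uw_{k+1}+vw_k)X_{k,t-k}$, and its
coefficient sequence has transform $(u\eit+v)\widehat w$. So for each $t$
it suffices to prove that
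$\E(\sum_kw_kX_{k,t-k})^2=\langle|\widehat w|^2g_t\rangle$ for all $w$.
For $t=0$ both sides vanish. Suppose the lemma holds for $t$. Since
$X_{k,t+1-k}=(\alpha,\beta)\,\x_{k,t+1-k}+\varepsilon_{k,t+1-k}$,
independence and Parseval's identity give
\[
 \E\Big(\sum_kw_kX_{k,t+1-k}\Big)^2
 =\big\langle|\widehat w|^2qg_t\big\rangle+\sum_kw_k^2
 =\big\langle|\widehat w|^2(qg_t+1)\big\rangle
 =\big\langle|\widehat w|^2g_{t+1}\big\rangle .\qedhere
\]
\end{proof}

For a fixed $c=(c_1,c_2)^\top\in\mathbb R^2$ and $z\in T_n$ put
$Y_z:=c^\top C_n\x_z$, suppressing the dependence on $n$ and $c$. Then
\begin{equation}\label{scalar}
 c^\top\widetilde A_nc=\sum_{z\in T_n}Y_z^2,\qquad
 c^\top\widetilde d_n=\sum_{z\in T_n}Y_z\varepsilon_z .
\end{equation}
Both propositions rest on the following bound.

\begin{Lem}\label{eig}
There is a constant $K=K(\alpha,\beta,c)$ such that, whenever $0\leq t<2n$,
all eigenvalues of the covariance matrix of $(Y_z)_{z\in D_{n,t}}$ are at
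most $Kn^{-3/2}$. In particular, $\E Y_z^2\leq Kn^{-3/2}$ for all
$z\in T_n$.
\end{Lem}

\begin{proof}
Let $(u,v):=c^\top C_n$. By Lemma \ref{spec} and Parseval's identity, the
eigenvalues do not exceed the maximum of $f:=|u\eit+v|^2g_t$. If
$\varrho<1$, then $f\leq2\|c\|^2n^{-2}/(1-\varrho^2)$. If $\varrho=1$, then
\[
 u\eit+v=c_1n^{-1}(\eit-s)+c_2\Sign(\beta)n^{-5/4},
\]
so \eqref{geom} and $g_t\leq t<2n$ give
$f\leq2c_1^2\lambda^{-1}n^{-2}+4c_2^2n^{-3/2}$.
\end{proof}

To pass from second to fourth moments we use the standard variance bound
for a quadratic form.

\begin{Lem}\label{quad}
Let $Y$ be a random vector whose components are finite linear combinations
of the innovations. If all eigenvalues of its covariance matrix are at most
$\mu$, then
\[
 \Var\big(\|Y\|^2\big)\leq2M_4\,\mu\,\E\|Y\|^2 .
\]
\end{Lem}

\begin{proof}
Write $Y=L\xi$, where $L$ is a real matrix and $\xi$ is a vector of
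distinct innovations. Put $Q:=L^\top L$. Then
\[
 \|Y\|^2-\E\|Y\|^2=\sum_iQ_{ii}(\xi_i^2-1)+2\sum_{i<j}Q_{ij}\xi_i\xi_j .
\]
The summands are uncorrelated and $M_4\geq1$, so
$\Var(\|Y\|^2)\leq2M_4\tr(Q^2)$. The covariance matrix of $Y$ is
$\Gamma:=LL^\top$, and
$\tr(Q^2)=\tr(\Gamma^2)\leq\mu\tr\Gamma=\mu\,\E\|Y\|^2$.
\end{proof}

\section{Proof of Proposition \ref{An}}

We first show that $\E\widetilde A_n\to\widetilde A$. Lemma \ref{spec},
applied to a sequence $w$ with a single nonzero term, gives
\begin{equation}\label{mean}
 \E\widetilde A_n=\sum_{t=0}^{2n-1}(2n-t)\,C_nR_tC_n^\top,\qquad
 R_t:=\begin{bmatrix}\langle g_t\rangle&\langle g_t\cos\theta\rangle\\
 \langle g_t\cos\theta\rangle&\langle g_t\rangle\end{bmatrix}.
\end{equation}
If $\gamma\geq0$ and a real sequence satisfies $t^{-\gamma}r_t\to r$, then
comparison with a Riemann sum shows that
\begin{equation}\label{riem}
 n^{-2-\gamma}\sum_{t=0}^{2n-1}(2n-t)\,r_t\to
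 r\int_0^2(2-y)y^\gamma\,\mathrm dy .
\end{equation}
The integral equals $2$ for $\gamma=0$ and $2^{9/2}/15$ for $\gamma=1/2$.

Let $\varrho<1$. Then $g_t\to1/(1-q)=1/(a-b\cos\theta)$ uniformly, where
$a:=1-\alpha^2-\beta^2$ and $b:=2\alpha\beta$ satisfy $a>|b|>0$. We have the
elementary integrals
\[
 \Big\langle\frac1{a-b\cos\theta}\Big\rangle=\frac1{\sqrt{a^2-b^2}}=\sigma^2,
 \qquad
 \Big\langle\frac{\cos\theta}{a-b\cos\theta}\Big\rangle
 =\frac{a\sigma^2-1}{b}=\kappa\sigma^2 .
\]
Comparing them shows that $|\kappa|<1$, so $\widetilde A$ is positive
definite. They also show that $R_t\to\widetilde A/2$, and
$\E\widetilde A_n\to\widetilde A$ follows from \eqref{mean} and
\eqref{riem}.

Now let $\varrho=1$, in which case $\widetilde A$ is clearly positive
definite. After a shift of $\theta$ by $\pi$ if $s=-1$, the function $q$
becomes $1-4\lambda\sin^2(\theta/2)$. On $[-\pi,\pi]$ this lies between $0$
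and $\exp(-4\lambda\theta^2/\pi^2)$. Substituting $\theta=y/\sqrt j$ and
using dominated convergence, we obtain
\[
 \sqrt j\,\langle q^j\rangle\to\frac1{2\pi}\int_{-\infty}^{\infty}
 {\mathrm e}^{-\lambda y^2}\mathrm dy=\frac1{2\sqrt{\pi\lambda}},
 \qquad\text{and hence}\qquad
 \frac{\langle g_t\rangle}{\sqrt t}\to\frac1{\sqrt{\pi\lambda}} .
\]
Matrix multiplication and \eqref{geom} give
\[
 BR_tB^\top=\begin{bmatrix}h_t&-\Sign(\alpha)h_t/2\\
 -\Sign(\alpha)h_t/2&\langle g_t\rangle\end{bmatrix},
 \qquad
 h_t:=\big\langle|\eit-s|^2g_t\big\rangle
 =\frac{1-\langle q^t\rangle}{\lambda}\to\frac1\lambda .
\]
By \eqref{mean} and \eqref{riem}, the diagonal entries of
$\E\widetilde A_n$ tend to $2/\lambda=1/\varphi$ and
$2^{9/2}/(15\sqrt{\pi\lambda})=1/\psi$. The off-diagonal entry is
$n^{-9/4}O(n^2)\to0$. Thus again $\E\widetilde A_n\to\widetilde A$.

It remains to bound the variances, which we do for both cases at once. By
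\eqref{scalar}, the Cauchy--Schwarz inequality over the $2n$ diagonals, and
Lemmas \ref{eig} and \ref{quad},
\[
 \Var\big(c^\top\widetilde A_nc\big)
 \leq2n\sum_{t=0}^{2n-1}\Var\Big(\sum_{z\in D_{n,t}}Y_z^2\Big)
 \leq4M_4Kn^{-1/2}\,\E\big(c^\top\widetilde A_nc\big)\to0 .
\]
So $c^\top\widetilde A_nc\qmean c^\top\widetilde Ac$ for every $c$. The
matrices are symmetric, so the choices $c^\top=(1,0)$, $(0,1)$ and $(1,1)$
give the convergence of all entries. \qed

\section{Proof of Proposition \ref{Dn}}

We use the martingale central limit theorem in the following form
\citep[Theorem 35.12]{bill}. For each $n$, let
$\zeta_{n,1},\dots,\zeta_{n,N_n}$ be square integrable martingale
differences with respect to a filtration
$(\mathcal F_{n,j})_{0\leq j\leq N_n}$. Suppose that, for a constant
$\tau>0$ and every $\delta>0$,
\begin{equation}\label{mclt}
 \sum_j\E\big(\zeta_{n,j}^2\mid\mathcal F_{n,j-1}\big)\stoch\tau^2
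 \qquad\text{and}\qquad
 \sum_j\E\big(\zeta_{n,j}^2\mathbf 1_{\{|\zeta_{n,j}|\geq\delta\}}\big)\to0 .
\end{equation}
Then $\sum_j\zeta_{n,j}\distr\mathcal N(0,\tau^2)$.

Fix $c\neq0$. List the points of $T_n$ as $z_1,\dots,z_{N_n}$ in any order
in which $k+\ell$ is nondecreasing. Let $\mathcal F_{n,j}$ be generated by
$\varepsilon_{z_1},\dots,\varepsilon_{z_j}$, and put
$\zeta_{n,j}:=Y_{z_j}\varepsilon_{z_j}$. The variable $Y_{z_j}$ involves
only earlier diagonals of $T_n$, so it is $\mathcal F_{n,j-1}$-measurable,
while $\varepsilon_{z_j}$ is independent of $\mathcal F_{n,j-1}$. Hence the
$\zeta_{n,j}$ are martingale differences. By \eqref{scalar} their sum is
$c^\top\widetilde d_n$, and by Proposition \ref{An}
\[
 \sum_j\E\big(\zeta_{n,j}^2\mid\mathcal F_{n,j-1}\big)
 =\sum_{z\in T_n}Y_z^2=c^\top\widetilde A_nc\stoch c^\top\widetilde Ac>0 .
\]
Lemma \ref{eig}, and Lemma \ref{quad} applied to the single variable $Y_z$,
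give
\[
 \E Y_z^4=\Var(Y_z^2)+(\E Y_z^2)^2\leq(2M_4+1)Kn^{-3/2}\,\E Y_z^2 .
\]
Therefore the second sum in \eqref{mclt} is at most
\[
 \delta^{-2}\sum_j\E\zeta_{n,j}^4
 \leq\delta^{-2}M_4(2M_4+1)Kn^{-3/2}\,\E\big(c^\top\widetilde A_nc\big)\to0 .
\]
We conclude that
$c^\top\widetilde d_n\distr\mathcal N(0,c^\top\widetilde Ac)$ for every
$c\neq0$, and the proposition follows by the Cram\'er--Wold device. \qed

\begin{thebibliography}{99}

\bibitem[Baran and Pap(2011)]{bp}
Baran, S. and Pap, G. (2011) Parameter estimation in a spatial unit root
autoregressive model. arXiv:1102.3318.

\bibitem[Baran et~al.(2012)]{bps}
Baran, S., Pap, G. and Sikolya, K. (2012) Testing stability in a spatial
unilateral autoregressive model. arXiv:1203.4346.

\bibitem[Baran et~al.(2007)]{bpz}
Baran, S., Pap, G. and van Zuijlen, M. C. A. (2007) Asymptotic inference
for unit roots in spatial triangular autoregression.
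\emph{Acta Appl. Math.} \textbf{96}, 17--42.

\bibitem[Basu and Reinsel(1993)]{br}
Basu, S. and Reinsel, G. C. (1993) Properties of the spatial unilateral
first-order ARMA model. \emph{Adv. in Appl. Probab.} \textbf{25}, 631--648.

\bibitem[Billingsley(1995)]{bill}
Billingsley, P. (1995) \emph{Probability and Measure}, 3rd ed. Wiley,
New York.

\bibitem[de~Jong(1987)]{dejong}
de Jong, P. (1987) A central limit theorem for generalized quadratic forms.
\emph{Probab. Theory Related Fields} \textbf{75}, 261--277.

\bibitem[Gaudlitz and Rei{\ss}(2022)]{gr}
Gaudlitz, S. and Rei{\ss}, M. (2022) Estimation for the reaction term in
semi-linear SPDEs under small diffusivity. arXiv:2203.10527.

\bibitem[Hamilton(1994)]{hamilton}
Hamilton, J. D. (1994) \emph{Time Series Analysis}. Princeton University
Press, Princeton.

\bibitem[Kelejian and Prucha(2001)]{kp}
Kelejian, H. H. and Prucha, I. R. (2001) On the asymptotic distribution of
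the Moran $I$ test statistic with applications. \emph{J. Econometrics}
\textbf{104}, 219--257.

\bibitem[Paulauskas(2007)]{paul}
Paulauskas, V. (2007) On unit roots for spatial autoregressive models.
\emph{J. Multivariate Anal.} \textbf{98}, 209--226.

\bibitem[Whittle(1954)]{whittle}
Whittle, P. (1954) On stationary processes in the plane. \emph{Biometrika}
\textbf{41}, 434--449.

\end{thebibliography}

\end{document}
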